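# Deterministic Structures for Support Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A support query over a data stream asks for a function of the set of items that have non-zero frequency. The k-set problem is one example, and the properties of a graph given by edge updates are others. We show that randomized linear sketches for such queries can be derandomized when frequencies are never negative. Suppose a query is defined on all subsets of $N$ items and has a randomized integer sketch with $m$ rows that is correct for frequencies of every size. Then it has a deterministic, non-explicit sketch with $O(m^3\log N)$ rows. Correctness for polynomially bounded frequencies is not enough: in that setting we prove an exponential gap between randomized and deterministic space. For properties of hypergraphs with edges of size at most a constant $r$, neither linearity nor large frequencies are needed. Any $s$-bit randomized algorithm that handles insertions, with repeated edges allowed, yields a deterministic structure that also handles deletions, in $s^r$ bits up to logarithmic factors. The exponent $r$ is optimal.

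## 1 Introduction

Suppose that a monitor watches connections being opened and closed in a network, and has too little memory to list the open ones. It may be asked whether at most $k$ pairs of hosts are communicating, or whether some $k$ hosts take part in all the traffic. The answers depend on which pairs have an open connection, and not on how many connections each pair has. Such questions are normally answered using random hashing. We ask when they can be answered with no possibility of error.

Ganguly and Majumder [11] studied the first question, under the name of the *strong k-set* problem. They found that it needs $\Omega(N)$ bits deterministically if frequencies may be negative. If frequencies are non-negative, then $O(k)$ power sums suffice, because their Hankel matrix is positive semidefinite. We show that this is an instance of a general derandomization theorem, and we study the limits of that theorem.

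### 1.1 Data Streaming Model

Let $\mathcal D$ be a domain of $N\ge2$ items. A record $(e,v)$ adds the integer $v$ to the frequency $f_e$ of item $e$. A stream is *strict* if no frequency is ever negative. Streams are strict unless we say otherwise, and $M$ denotes a bound on the frequencies at all times. The *support* of the stream is $\operatorname{supp}f=\{e: f_e\ne0\}$.

An algorithm reads the stream once. It uses $S$ bits if it has at most $2^S$ memory states between records. Fixed matrices and the work done at query time are not charged. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

### 1.2 Support queries

**Definition 1.** *A* support query *is a function $g$, with any range, that is defined on all subsets of $\mathcal D$. Its answer on a stream is $g(\operatorname{supp}f)$. It is a* hypergraph property of rank $r$ *if $\mathcal D$ consists of the non-empty subsets of $[n]$ of size at most $r$, called edges, and $g$ is invariant under permutations of $[n]$.*

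**Definition 2.** *A* randomized linear sketch *for $g$ consists of a random matrix $A\in\{-\Delta,\dots,\Delta\}^{m\times N}$ and a possibly randomized output procedure that sees $A$ and $Af$. For every non-negative integer vector $f$, the output must equal $g(\operatorname{supp}f)$ with probability at least $2/3$.*

Definition 2 places no bound on the size of the frequencies.

### 1.3 Previous work on deterministic structures

Deterministic structures that handle deletions have been designed one problem at a time. Examples are k-sets [11], sparse recovery and point queries [17], and the width of a point set [4]. Both [11] and [4] use the fact that a non-negative polynomial, summed over a strict stream, cannot cancel. We are not aware of an earlier theorem that derandomizes arbitrary sketches for support queries.

Some restriction on the queries is unavoidable. For streams with negative frequencies, the k-set problem itself cannot be derandomized [11, Lemma 1]. For approximate answers, counting distinct items is a counterexample [2]. For functions of the frequencies, testing whether all frequencies are equal is a counterexample, since it contains the equality problem.

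### 1.4 Contributions

Our main result is the following.

**Theorem 1.** *Suppose that a support query $g$ has a randomized linear sketch with $m$ rows and entries bounded by $\Delta$, correct for all non-negative frequencies. Then $g$ has a deterministic linear sketch with $O(m^3\log N)$ rows and integer entries bounded by $\Delta^2$ that is correct on every strict stream. It uses $O(m^3\log N\,\log(NM\Delta))$ bits.*

The sketch is obtained by sampling and is not explicit. With probability at least $1-1/N$, a single sample is correct on all strict streams simultaneously.

One might expect Theorem 1 to hold for every randomized algorithm that handles polynomially bounded frequencies. This fails by an exponential margin.

**Theorem 2.** *For infinitely many $N$ there is a support query that has a randomized algorithm using $(\log N)^{O(1)}$ bits for $M=N^{\log N}$, while every deterministic algorithm needs $N^{1/4}$ bits, even for $M=N^6$.*

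Symmetry restores a polynomial relation, and does so for all algorithms.

**Theorem 3.** *Fix $r$, and let $g$ be a hypergraph property of rank $r$. Suppose that a randomized algorithm with $s\ge1$ bits computes $g$ with error at most $1/3$ on insertion-only streams with frequencies at most 2. Then $g$ has a deterministic linear sketch for strict streams that uses $O((s\log n)^r\log(nM))$ bits.*

In particular, for graph properties in this model, allowing deletions and forbidding randomness together at most square the space, up to logarithmic factors.

**Theorem 4.** *Fix $r\ge2$. There is a hypergraph property of rank $r$ that can be computed with $O(n\log n)$ bits on insertion-only streams, but needs $\Omega(n^r/\log^rn)$ bits deterministically on strict streams with $M=n^{6r}$. For $r=2$, it has a randomized linear sketch with $O(n)$ rows and $\Delta=1$.*

Thus the exponent in Theorem 3 is optimal. The best exponent of $m$ in the space bound of Theorem 1 lies between 2 and 3, and we do not determine it.

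### 1.5 Organization

Section 2 describes related problems. Section 3 proves the lower bounds, Theorems 2 and 4. Section 4 gives the general structure and proves Theorem 1. Section 5 treats hypergraphs and proves Theorem 3. These three sections can be read independently. Section 6 concludes, and two proofs are placed in the appendices.

## 2 Related Problems

### 2.1 Vertex Cover, Hitting Set and Matching

Fafianie and Kratsch [9] gave kernels for hitting set and set matching over insertion-only streams. Chitnis et al. [7] handled deletions by random sampling. For solutions of size at most $k$ and edges of size $r$, they use $k^r$ bits up to logarithmic factors, and they show that this is optimal. Corollary 1 in Section 5 reaches the same bound deterministically, for finding a hitting set and for computing the size of a matching.

Satisfiability of a stream of constraints is also a support query. Bandekar, Sharma and Velusamy [5] study its complexity under deletions for Boolean constraints.

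### 2.2 Decision Trees

Nisan [18] proved that randomness gives at most a cubic saving in the decision tree depth of a total function. Chattopadhyay et al. [6] proved a polynomial relation, up to logarithmic factors, for trees that query conjunctions. Theorem 1 is of the same kind. However, those simulations choose their queries adaptively, whereas a sketch must fix all its measurements before the stream begins.

### 2.3 Streaming Algorithms and Linear Sketches

Algorithms that tolerate very long streams can be converted into linear sketches [10, 16, 1], although this fails for some restricted classes of streams [15]. The resulting counters are kept modulo integers, so they are not covered by Definition 2.

The distinction matters because positivity does not survive a modulus. For example, give the items $1,2,3$ the frequencies $2,1,1$. The $2\times2$ Hankel determinant of [11] is then $4\cdot15-7^2=11$, so modulo 11 the rank test would report a single item. Theorem 2 shows that, for some queries, no deterministic method can replace arithmetic in a finite field.

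## 3 Lower Bounds

To fool an algorithm on strict streams, it is not enough to find two streams that lead to the same state. We must also control the signs of their difference, so that the same deletions are legal after both. The following lemma gives this control.

**Lemma 1.** *Consider a deterministic algorithm with $S$ bits, a set $T$ of $\ell\ge200$ items, and $\lambda>0$. There are a set $U\subseteq T$ with $|T\setminus U|\le(S+2)/\lambda$, and a $U\times U$ matrix $P$ whose rows have squared Euclidean norm at most $2\lambda$, with the following property.*

*For every $z\in[-\ell,\ell]^U$, there are two insertion-only streams over $T$ that lead to the same state. Their frequency vectors $f$ and $f'$ are bounded by $\ell^6$, agree outside $U$, and satisfy $f'_e>f_e$ whenever $(z-Pz)_e\ge1/2$.*

*Proof.* See Appendix A. □

### 3.1 Testing a coloring

Let $\mathcal C$ be a set of $q$ colors, let $R\subseteq\mathcal C^r$, and let $T=[w]^r$ be part of the domain. A *coloring* is a map $\sigma:[r]\times[w]\to\mathcal C$. It *satisfies* the item $e=(e_1,\dots,e_r)$ if the tuple $\sigma(e)=(\sigma(1,e_1),\dots,\sigma(r,e_r))$ lies in $R$.

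We say that $g$ *tests $R$* if every coloring $\sigma$ has a set $\Lambda_\sigma\subseteq\mathcal D\setminus T$ such that, for all $G\subseteq T$,
$$g(G\cup\Lambda_\sigma)=1\iff\sigma\text{ satisfies every item of }G .$$

We use hypercontractivity in the following form [19, Theorem 10.21]. Suppose that $X$ is a function of independent variables, each uniform on $q$ values, and is a sum of functions of at most $r$ variables each. Then $\|X\|_b\le(qb)^{r/2}\|X\|_2$ for $b\ge2$.

**Lemma 2.** *Let $g$ test $R$, where $|R|\le q^r/2$ and $\ell=w^r\ge200$. Let $K\ge1$. Suppose that $\varphi:\mathcal C^r\to\mathbb R$ satisfies (a) $\varphi\ge1$ outside $R$, (b) $|\varphi|\le\Phi\le\ell$, and (c) under the uniform distribution, $\varphi$ is orthogonal to every function of fewer than $K$ coordinates. Put $b=2\lceil\log4\ell\rceil$. Then every deterministic $S$-bit algorithm for $g$ with $M=\ell^6$ has*
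$$S+2>\frac{w^K}{32\,\Phi^2(qb)^r}.\tag{1}$$

*Proof.* Suppose that (1) fails. Apply Lemma 1 with $\lambda=2(S+2)/\ell$. Then $|U|\ge\ell/2$, and we fix an item $e_0\in U$. Choose $\sigma$ uniformly at random and put $z_e=\varphi(\sigma(e))$ for $e\in U$.

Write $\varphi=\sum_{J\subseteq[r]}\varphi_J$, where $\varphi_J$ depends only on the coordinates in $J$ and has mean zero in each of them. By (c), only the sets with $|J|\ge K$ occur. For $a\in[w]^J$, let $\varphi_J(\sigma(a))$ denote the value of $\varphi_J$ on the colors $\sigma(i,a_i)$, $i\in J$. These random variables are pairwise orthogonal as $(J,a)$ varies.

Let $u$ be a row of $P$. In $\langle u,z\rangle$, the coefficient of $\varphi_J(\sigma(a))$ is the sum of $u_e$ over the items $e\in U$ that extend $a$. There are at most $w^{r-K}$ such items. By the Cauchy–Schwarz inequality,
$$\mathbf E\langle u,z\rangle^2\le w^{r-K}\|u\|_2^2\sum_J\mathbf E\varphi_J^2\le\frac{4(S+2)\Phi^2}{w^K}\le\frac1{8(qb)^r}.$$
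Hypercontractivity gives $\|\langle u,z\rangle\|_b^2\le1/8$. Markov's inequality then gives
$$\Pr\big[|\langle u,z\rangle|>1/2\big]\le2^{-b/2}\le\frac1{4\ell}.$$
So $\|Pz\|_\infty\le1/2$ with probability at least $3/4$. Also, $e_0$ is unsatisfied with probability at least $1/2$. Fix a coloring $\sigma$ for which both events occur.

By (a), every unsatisfied $e\in U$ has $(z-Pz)_e\ge1/2$. The two streams of Lemma 1 therefore have $f'_e\ge f_e$ for every unsatisfied $e\in T$, with strict inequality at $e_0$. Continue both streams by deleting $f_e$ copies of each unsatisfied item $e$, and then inserting $\Lambda_\sigma$. Both streams remain strict, and they end in the same state. The first retains no unsatisfied item, while the second retains $e_0$. One of the two answers is wrong. □

### 3.2 Proof of Theorem 4

Call a vertex *marked* if it occurs as an edge of size 1. Let $g=1$ if every edge of size $r$ contains an even number of marked vertices, and let $g=0$ otherwise.

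On an insertion-only stream, store the marked vertices and a maximal family of $r$-edges whose incidence vectors are independent over $GF(2)$. This determines $g$ and takes $O(n\log n)$ bits.

For the lower bound, take $r$ disjoint sets of $w=\lfloor n/r\rfloor$ vertices, and let $T$ consist of the edges with one vertex in each set. Then $g$ tests the set $R\subseteq\{0,1\}^r$ of tuples of even weight. Let $\varphi=-1$ on $R$ and $\varphi=1$ elsewhere. Lemma 2 applies with $K=r$ and $\Phi=1$, and gives $S=\Omega(n^r/\log^rn)$.

For $r=2$, choose independent uniform bits $\rho_{uv}$. Store the frequencies of the edges of size 1, together with the vector
$$\sum_{u<v}\rho_{uv}f_{\{u,v\}}(\mathbf 1_u-\mathbf 1_v),$$
where $\mathbf 1_u$ is a unit vector. Take its inner product with the indicator vector of the marked vertices. The result is zero if $g=1$. If $g=0$, some $\rho_{uv}$ has a non-zero coefficient, so the result is non-zero with probability at least $1/2$. Two independent copies give the required sketch. □

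### 3.3 Proof of Theorem 2

We replace parity by a sum modulo a prime that exceeds all frequencies, so that fingerprints modulo this prime work. Lemma 2 needs the number of colors to be small. The next lemma shows that logarithmically many residues suffice. The function $\varphi$ plays the role of a dual polynomial, as in [20].

**Lemma 3.** *Let $p$ be an odd prime, let $K\ge1$, and put $r=3K$ and $h=2\lfloor\log p\rfloor+1$. There is a set $\mathcal C\subseteq GF(p)$ of size $q$, with $2\le q\le2h$, and a function $\varphi:\mathcal C^r\to\mathbb R$ with the following properties. It equals 1 on every tuple with non-zero sum, it is orthogonal to every function of at most $K$ coordinates, and*
$$|\varphi|\le1+q^r(8hr+2)^K.$$

*Proof.* See Appendix B. □

Let $L$ be a large integer and choose a prime $p$ with $2^{L^2}<p<2^{L^2+1}$. Put
$$w=L^{200},\qquad K=\Big\lfloor\frac{L-1}{3\log w}\Big\rfloor,\qquad r=3K,\qquad\ell=w^r,$$
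and take $\mathcal C$ and $\varphi$ from Lemma 3. The domain consists of $T=[w]^r$ and of *labels* $(i,a,c)\in[r]\times[w]\times\mathcal C$. For large $L$,
$$2^{L/2}\le N\le2\ell\le2^L.$$

Let $R$ be the set of tuples in $\mathcal C^r$ with sum zero. Define $g(G)=1$ if the labels in $G$ assign exactly one color to each pair $(i,a)$, and the resulting coloring $\sigma$ satisfies every item of $G\cap T$. Otherwise $g(G)=0$. Clearly $g$ tests $R$.

*The randomized algorithm.* All frequencies are at most $N^{\log N}\le2^{L^2}<p$. Store the frequencies of the labels exactly. Give each $e\in T$ a distinct number $\#e\in[\ell]$, and choose $\theta\in GF(p)$ uniformly. For each pair $(i,a)$ maintain
$$l_{i,a}=\sum_{e\in T:\,e_i=a}f_e\,\theta^{\#e}\pmod p .$$
If the labels do not define a coloring, answer 0. Otherwise compute
$$\sum_{i,a}\sigma(i,a)\,l_{i,a}=\sum_{e\in T}f_e\Big(\sum_i\sigma(i,e_i)\Big)\theta^{\#e},$$
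and answer 1 if this is zero. Since $f_e<p$, the right side is the zero polynomial in $\theta$ exactly when $g=1$. The error probability is at most $\ell/p$, and the space is $L^{O(1)}=(\log N)^{O(1)}$ bits.

*The lower bound.* We have $|R|\le q^{r-1}\le q^r/2$. For large $L$ we also have $q\le L^3$, $b\le L^2$ and $8hr+2\le L^4$. So we may take $\Phi=L^{5r}\le\ell$. Lemma 2 gives
$$S+2>\frac{L^{200r/3}}{32\,L^{15r}}\ge\frac{L^{51r}}{32}.$$
Since $N^{1/4}\le2L^{50r}$, it follows that $S\ge N^{1/4}$ for large $L$. The frequencies used are at most $\ell^6\le N^6$. □

If its counters are left unreduced, the randomized algorithm above is an integer linear sketch. It violates Definition 2 only because it fails on frequencies divisible by $p$.

## 4 Support structure

Fix a randomized linear sketch for $g$, and let $a_e$ denote the column of $A$ for item $e$. In place of the vector $Af=\sum_ef_ea_e$, we maintain the $m\times m$ matrix
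$$B=\sum_ef_e\,a_ea_e^T.\tag{2}$$
A record $(e,v)$ adds $v\,a_ea_e^T$ to $B$. When $a_e=(1,e,\dots,e^k)^T$, this is the Hankel matrix of [11].

The structure keeps (2) for several samples of $A$. A union bound over all $2^N$ supports would call for about $N$ samples. We show that only $N^{O(m)}$ supports matter.

### 4.1 Basic Properties

The first lemma is the positivity argument of [11, Lemma 3], applied to arbitrary columns.

**Lemma 4.** *If $f\ge0$, then the column space of $B$ is the span of $\{a_e:e\in\operatorname{supp}f\}$.*

*Proof.* We have $u^TBu=\sum_ef_e\langle u,a_e\rangle^2$. Hence $Bu=0$ if and only if $u$ is orthogonal to every $a_e$ with $f_e>0$. Since $B$ is symmetric, its column space is the orthogonal complement of its kernel. □

For $G\subseteq\mathcal D$, let $\operatorname{span}_A(G)$ be the real span of the columns of $A$ indexed by $G$. Define
$$\delta(e\mid G)=\Pr_A\big[a_e\notin\operatorname{span}_A(G)\big].$$
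This quantity cannot increase when $G$ grows.

**Lemma 5.** *If $g(G)\ne g(G\cup\{e\})$, then $\delta(e\mid G)\ge1/3$.*

*Proof.* Call $A$ *blind* if $a_e\in\operatorname{span}_A(G)$. For a blind matrix, $a_e$ is a rational combination of the columns indexed by $G$. There are finitely many possible matrices. So there is a single integer $c\ge1$ such that every blind $A$ satisfies $c\,a_e=Aw_A$, for some integer vector $w_A$ supported on $G$.

Let $f$ have independent entries uniform in $[Q]$ on $G$, and zero entries elsewhere. Let $f'=f+c\mathbf 1_e$. The supports of $f$ and $f'$ are $G$ and $G\cup\{e\}$. The sketch outputs $g(G)$ with probability at least $2/3$ on $f$, and with probability at most $1/3$ on $f'$.

For a blind $A$ we have $Af'=A(f+w_A)$. The total variation distance between $f$ and $f+w_A$ is at most $\|w_A\|_1/Q$. Therefore
$$\tfrac13\le\Pr[A\text{ is not blind}]+\frac{\max_A\|w_A\|_1}{Q}.$$
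Letting $Q\to\infty$ proves the lemma. □

Call a set $F\subseteq\mathcal D$ *closed* if $\delta(e\mid F)\ge1/3$ for every $e\notin F$.

**Lemma 6.** *(a) Every $G\subseteq\mathcal D$ has a least closed superset $\overline G$, and $g(G)=g(\overline G)$. (b) There are at most $(N+1)^{3m}$ closed sets.*

*Proof.* (a) Start with $H=G$. While some $e\notin H$ has $\delta(e\mid H)<1/3$, add $e$ to $H$. The process ends in a closed set, and by Lemma 5 it never changes $g(H)$. Let $F$ be any closed set containing the current $H$. The next item added has $\delta(e\mid F)\le\delta(e\mid H)<1/3$, so it belongs to $F$. Hence the final set lies in every closed superset of $G$.

(b) Let $F$ be closed. Start with $H=\emptyset$. While some $e\in F$ has $\delta(e\mid H)\ge1/3$, add $e$ to $H$. Each step raises $\mathbf E[\dim\operatorname{span}_A(H)]$ by $\delta(e\mid H)\ge1/3$. The dimension never exceeds $m$, so the process stops with $|H|\le3m$.

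At that point every $e\in F$ has $\delta(e\mid H)<1/3$. Every $e\notin F$ has $\delta(e\mid H)\ge\delta(e\mid F)\ge1/3$. Thus
$$F=\{e:\delta(e\mid H)<1/3\},$$
and $F$ is determined by a set of at most $3m$ items. □

### 4.2 Implementing the structure

Draw $t=2(3m+2)\lceil\log(N+1)\rceil$ independent samples $A_1,\dots,A_t$ of $A$. Call the samples *good* if, for every closed $F$ and every $e\notin F$, there is a $j$ for which column $e$ of $A_j$ lies outside $\operatorname{span}_{A_j}(F)$.

A fixed pair $(F,e)$ violates this condition with probability at most $(2/3)^t\le(N+1)^{-(3m+2)}$. By Lemma 6(b) there are at most $(N+1)^{3m+1}$ pairs. So the samples are good with probability at least $1-1/N$. We fix good samples once and for all.

Procedure *Update* maintains the matrix (2) for each $A_j$. Call these matrices $B_1,\dots,B_t$. Procedure *Query* uses Gaussian elimination to compute
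$$H=\{e:\text{for every }j,\text{ column }e\text{ of }A_j\text{ lies in the column space of }B_j\},$$
and returns $g(H)$.

*Proof (of Theorem 1).* Let $G=\operatorname{supp}f$. By Lemma 4, the column space of $B_j$ is $\operatorname{span}_{A_j}(G)$, so $G\subseteq H$. If $e\notin\overline G$, then for some $j$ the column of $e$ lies outside $\operatorname{span}_{A_j}(\overline G)$, and hence $e\notin H$. Thus $G\subseteq H\subseteq\overline G$, which gives $\overline H=\overline G$. By Lemma 6(a), $g(H)=g(\overline G)=g(G)$.

The structure has $tm^2=O(m^3\log N)$ counters. Each is a linear function of $f$ with integer coefficients bounded by $\Delta^2$, so its absolute value is at most $NM\Delta^2$. □

## 5 Support structure for hypergraphs

In this section $g$ is a hypergraph property of fixed rank $r$. A *sunflower* is a family of distinct edges of equal size whose pairwise intersections all equal one set, the *core*. The parts of the edges outside the core are the *petals*. We call $g$ *$t$-stable* if $g(G)=g(G\cup\{e\})$ whenever $e\notin G$ forms a sunflower with $t$ edges of $G$.

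### 5.1 Small space implies stability

We use the standard bound for the index problem [3]. Suppose that each bit of an $\ell$-bit string can be recovered from a one-way message with error at most $1/3$, with shared randomness allowed. Then the message has at least $(1-H_2(1/3))\,\ell>\ell/13$ bits, where $H_2$ is the binary entropy.

**Lemma 7.** *Under the hypothesis of Theorem 3, $g$ is $13s$-stable.*

*Proof.* Put $t=13s$. Suppose that $e_0\notin G$ forms a sunflower with $e_1,\dots,e_t\in G$, and that $g(G)\ne g(G\cup\{e_0\})$. Let $\pi_0$ be the identity. For $j\ge1$, let $\pi_j$ exchange the petals of $e_0$ and $e_j$ and fix all other vertices. Then $\pi_j(G)$ contains all of $e_0,\dots,e_t$ except $e_j$.

Given bits $x_0,\dots,x_t$, Alice inserts the edges $e_i$ with $x_i=1$ and sends the memory state to Bob. To learn $x_j$, Bob inserts $\pi_j(G)$. All frequencies are at most 2. The support is $\pi_j(G\cup\{e_0\})$ if $x_j=1$, and $\pi_j(G)$ otherwise. By invariance, the value of $g$ reveals $x_j$. Hence $s>(t+1)/13$, a contradiction. □

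A set of vertices *hits* a family of edges if it meets each of them. Let $G_j$ denote the edges of $G$ of size $j$. The construction of $C$ in the next proof is taken from the analysis of sampling in [7].

**Lemma 8.** *Let $g$ be $t$-stable, with $t\ge1$, and put $c=2^rrt$. Suppose that, for each $j$, the families $G_j$ and $H_j$ are hit by the same sets of at most $c$ vertices. Then $g(G)=g(H)$.*

*Proof.* We claim that every $e\in H_j\setminus G_j$ forms a sunflower with $t$ edges of $G_j$. Suppose not. For each $X\subsetneq e$, choose a maximal family of edges $e'\in G_j$ with $e'\cap e=X$ whose parts $e'\setminus X$ are pairwise disjoint. Each family has fewer than $t$ edges.

Let $C$ be the union of all the chosen parts. Then $|C|\le c$ and $C\cap e=\emptyset$. For every $e'\in G_j$, the part $e'\setminus e$ is non-empty, and it meets $C$ by maximality. So $C$ hits $G_j$ but not $H_j$. This contradiction proves the claim.

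By the claim, we can add the edges of $H\setminus G$ to $G$ one at a time without changing $g$. Thus $g(G)=g(G\cup H)$. By symmetry, $g(H)=g(G\cup H)$. □

### 5.2 Recognizing small hitting sets

The next lemma gives vectors that form a neighborly configuration in the sense of [8]. Its first group of rows is a list-disjunct matrix [14].

**Lemma 9.** *For $c\ge1$ and $n\ge2$, there is a matrix with $O(c\log n)$ rows, entries in $\{0,\dots,2n\}$ and columns $b_1,\dots,b_n$ that has the following property. For every $C\subseteq[n]$ with $|C|\le c$, some real vector $u$ has $\langle u,b_v\rangle=0$ for $v\in C$ and $\langle u,b_v\rangle>0$ for $v\notin C$.*

*Proof.* Take $\lceil13c\ln(n+1)\rceil$ random 0/1 rows, in which each entry is 1 independently with probability $1/(2c)$. Let $C$ and $X$ be disjoint, with $|C|\le c$ and $|X|=c$. A row vanishes on $C$ and has a 1 in $X$ with probability at least $\frac12(1-\exp(-1/2))>1/6$. There are at most $(n+1)^{2c}$ such pairs. By the union bound, we can fix the rows so that every pair has such a row.

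Now choose a prime $p$ with $n<p\le2n$, and append the rows $(v^i\bmod p)_{v\in[n]}$ for $0\le i<2c$. In these rows, any set of at most $2c$ columns is independent modulo $p$, and hence over the reals.

Given $C$, let $y$ be the sum of the 0/1 rows that vanish on $C$. The set $X$ of its zeros outside $C$ has fewer than $c$ elements. Some combination $y'$ of the appended rows equals 0 on $C$ and 1 on $X$. For small $\epsilon>0$, the combination $y+\epsilon y'$ vanishes on $C$ and is positive elsewhere. □

For each $j\le r$, the structure maintains the tensor
$$W_j=\sum_{e=\{v_1<\dots<v_j\}}f_e\;b_{v_1}\otimes\dots\otimes b_{v_j}.$$
If $u$ is the vector given by Lemma 9 for $C$, then
$$\langle u^{\otimes j},W_j\rangle=\sum_{|e|=j}f_e\prod_{v\in e}\langle u,b_v\rangle .$$
All the terms are non-negative. So the sum is zero exactly when $C$ hits every edge of size $j$ in the support. The tensors therefore determine all hitting sets of size at most $c$. They consist of $O((c\log n)^r)$ counters, each of $O(\log(nM))$ bits.

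*Proof (of Theorem 3).* Put $t=13s$ and $c=2^rrt$. By Lemmas 7 and 8, two strict streams with the same tensors have the same value of $g$. The structure returns this value. □

**Corollary 1.** *Fix $r$ and let $k\ge1$. For strict streams of edges of size $r$, there is a deterministic structure with $O((k\log n)^r\log(nM))$ bits that determines all hitting sets of size at most $k$. It also determines $\min(\nu,k)$, where $\nu$ is the size of a maximum matching.*

*Proof.* Use the structure above with $t=rk$ and $c=2^rrt$. The first assertion holds because $c\ge k$. For the second, by Lemma 8 it suffices to check that $\min(\nu,k)$ is $t$-stable.

Suppose that $e$ forms a sunflower with $rk$ edges of $G$, and lies in a matching of size at most $k$ in $G\cup\{e\}$. The other edges of the matching avoid the core and cover fewer than $rk$ vertices. They therefore miss one of the $rk$ petals, and the corresponding edge can replace $e$. □

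## 6 Conclusions

Over strict streams, a randomized integer sketch for a support query can be made deterministic at cubic cost, provided it is correct for frequencies of every size. Polynomially bounded frequencies allow an exponential gap in general, but only a polynomial gap for hypergraph properties of fixed rank. It remains open whether the cube in Theorem 1 can be replaced by a square, and whether the sampled matrices can be replaced by explicit ones.

## A Proof of Lemma 1

The proof follows a sequence of popular states, as in [13]. It then fixes the coordinates about which too much is known, in the spirit of [12]. We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information, both in bits.

**Popular states.** A *block* is a vector $\xi\in[\ell]^T$, presented as the records $(e,\xi_e)$ in a fixed order. Put $t=\ell^5$, and let $s_0$ be the initial state. For $i=1,\dots,t$, let $s_i$ be a state reached from $s_{i-1}$ by the largest number of blocks. Let $\mathcal A_i$ be the set of these blocks. Then $|\mathcal A_i|\ge2^{-S}\ell^\ell$. Every stream made of one block from each of $\mathcal A_1,\dots,\mathcal A_t$, in order, ends in $s_t$ and has frequencies at most $\ell^6$.

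**The set $U$.** Choose $J$ uniformly from $[t]$, and $\xi$ uniformly from $\mathcal A_J$. Independently, choose $\nu$ uniformly from $\{0,1\}^T$. Put $Y=(J,\xi+\nu)$. Then
$$\mathsf I(\nu;Y)=\mathsf H(\xi+\nu\mid J)-\mathsf H(\xi\mid J)\le\ell\log(\ell+1)-\ell\log\ell+S\le S+2.$$
Start with $Z=\emptyset$. While some $e\notin Z$ has $\mathsf I(\nu_e;Y\mid\nu_Z)>\lambda$, add $e$ to $Z$. By the chain rule, the final set has
$$\lambda|Z|\le\mathsf I(\nu_Z;Y)\le S+2.$$
Put $U=T\setminus Z$ and $W=(Y,\nu_Z)$. Since the bits of $\nu$ are independent, $\mathsf I(\nu_e;W)\le\lambda$ for every $e\in U$.

**The matrix $P$.** Let $\eta=(2\nu_e-1)_{e\in U}$, and define
$$\mu=\mathbf E[\eta\mid W],\qquad P=\mathbf E[\mu\mu^T].$$
Both $P$ and $I-P=\mathbf E\operatorname{Cov}(\eta\mid W)$ are positive semidefinite. Hence the squared norm of row $e$ is $(P^2)_{ee}\le P_{ee}$. By Pinsker's inequality,
$$P_{ee}=\mathbf E\mu_e^2\le2\ln2\cdot\mathsf I(\nu_e;W)\le2\lambda .$$

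**The two streams.** Given $W$, let $(\xi',\nu')$ be a conditionally independent copy of $(\xi,\nu)$. Then $\xi'\in\mathcal A_J$. The difference $d=\xi'-\xi=\nu-\nu'$ has entries in $\{-1,0,1\}$ and vanishes on $Z$. On the coordinates in $U$,
$$\mathbf E[dd^T]=\tfrac12\,\mathbf E\operatorname{Cov}(\eta\mid W)=\tfrac12(I-P).$$

Let $z\in[-\ell,\ell]^U$, so that $|\langle d,z\rangle|\le\ell^2$. Independently for each $i\in[t]$, draw $(\xi,\xi')$ conditioned on $J=i$. With probability $\frac12(1+\langle d,z\rangle/\ell^2)$, append $\xi$ to the first stream and $\xi'$ to the second. Otherwise append them the other way round.

Both streams end in $s_t$, and their frequencies agree on $Z$. On $U$,
$$\mathbf E[f'-f]=\frac1{\ell^2}\sum_{i=1}^t\mathbf E\big[d\,\langle d,z\rangle\mid J=i\big]=\frac t{2\ell^2}(z-Pz).$$
Suppose that $(z-Pz)_e\ge1/2$. Then $f'_e-f_e$ is a sum of $t$ independent terms in $[-1,1]$, and its mean is at least $t/(4\ell^2)$. By Hoeffding's inequality,
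$$\Pr[f'_e\le f_e]\le\exp\Big(-\frac t{32\ell^4}\Big)=\exp(-\ell/32).$$
Since $\ell\exp(-\ell/32)<1$ for $\ell\ge200$, some outcome has $f'_e>f_e$ for all such $e$. □

## B Proof of Lemma 3

**The colors.** The binary expansion of $p$ gives integers $1=c_1<c_2<\dots<c_k=p$, with $k\le h$, in which each $c_{j+1}$ is $2c_j$ or $c_j+1$. Let $\mathcal C$ be the set of the residues $\pm c_j$ modulo $p$. It contains 0 and 1, and has at most $2h$ elements. Let $R$ be the set of tuples in $\mathcal C^r$ with sum zero.

For a tuple $u$ of colors, let $\chi(u)\in\mathbb R^{\mathcal C\setminus\{0\}}$ count the occurrences of each non-zero color. For a single color $c$, the vector $\chi(c)$ is a unit vector, except that $\chi(0)=0$. A *relation* is the count vector of a triple of colors with sum zero. Let $\|x\|_*$ be the least sum of absolute coefficients in an expression of $x$ as a real combination of relations, or $\infty$ if there is none.

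**Every color is a short combination of relations.** The triple $(c,-c,0)$ gives $\|\chi(c)+\chi(-c)\|_*\le1$. If $a$, $b$ and $a+b$ are colors, then the triple $(a,b,-a-b)$ gives in addition
$$\|\chi(a+b)-\chi(a)-\chi(b)\|_*\le2.\tag{3}$$
Induction on $j$, using (3), shows that
$$\|\chi(c_j)-c_j\chi(1)\|_*\le2(c_j-1).$$
Since $\chi(c_k)=0$ and $c_k=p$, it follows that $\|\chi(1)\|_*\le2$.

Now go down the chain, starting from $\chi(c_k)=0$. In both kinds of step, (3) gives $\|\chi(c_j)\|_*\le\|\chi(c_{j+1})\|_*+4$. So $\|\chi(c_j)\|_*\le4(h-1)$, and every color $c$ has $\|\chi(c)\|_*\le4h$. Therefore
$$\|\chi(u)\|_*\le4hr\qquad\text{for all }u\in\mathcal C^r.\tag{4}$$

**Interpolation.** Let $\psi:\mathcal C^r\to\mathbb R$ be a sum of functions of at most $K$ coordinates each. We claim that
$$|\mathbf E\psi|\le(8hr+2)^K\max_R|\psi|.\tag{5}$$
Averaging over permutations of the coordinates preserves $\mathbf E\psi$ and does not increase $\max_R|\psi|$. So we may assume that $\psi$ is symmetric.

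The function $\psi$ is a combination of products of at most $K$ indicators of events $u_i=c$, with $c\ne0$ and distinct indices $i$. The average of such a product over all permutations is a constant times a product of falling factorials of the counts. Hence $\psi(u)=\Psi(\chi(u))$ for a polynomial $\Psi$ of degree at most $K$.

Let $x_1,x_2,\dots$ be the relations, and put $Q(\tau)=\Psi(\sum_j\tau_jx_j)$. Suppose that $\kappa$ is a non-negative integer vector with $|\kappa|=\sum_j\kappa_j\le K$. Concatenating the corresponding triples and padding with zeros gives a tuple in $R$, because $r=3K$. Thus $|Q(\kappa)|\le\max_R|\psi|$. The iterated forward differences of $Q$ then satisfy $|D^\kappa Q(0)|\le2^K\max_R|\psi|$.

Newton's formula reads
$$Q(\tau)=\sum_{|\kappa|\le K}D^\kappa Q(0)\prod_j\binom{\tau_j}{\kappa_j}.$$
Its coefficients satisfy
$$\sum_{|\kappa|\le K}\prod_j\left|\binom{\tau_j}{\kappa_j}\right|\le\sum_{|\kappa|\le K}\prod_j\binom{|\tau_j|+\kappa_j-1}{\kappa_j}=\binom{\|\tau\|_1+K}{K}\le(\|\tau\|_1+1)^K.$$
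By (4), every value $\psi(u)$ equals $Q(\tau)$ for some $\tau$ with $\|\tau\|_1\le4hr$. Hence $|\psi(u)|\le(8hr+2)^K\max_R|\psi|$ for all $u$, and (5) follows.

**Duality.** By (5), the map $\psi|_R\mapsto\mathbf E\psi$ is a well-defined linear functional on a subspace of $\ell_\infty(R)$, of norm at most $(8hr+2)^K$. By the Hahn–Banach theorem, there is a function $\omega$ supported on $R$ such that
$$\sum_u|\omega(u)|\le(8hr+2)^K\qquad\text{and}\qquad\sum_u\omega(u)\psi(u)=\mathbf E\psi$$
for all such $\psi$.

Put $\varphi=1-q^r\omega$. Then $\varphi=1$ outside $R$, and $|\varphi|\le1+q^r(8hr+2)^K$. Finally, for every function $\psi$ of at most $K$ coordinates,
$$\mathbf E[\varphi\psi]=\mathbf E\psi-\sum_u\omega(u)\psi(u)=0.\qquad\square$$
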